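# Fitting hyperplanes with concave costs and finding sparse vectors: limits of polynomial-time approximation unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract** A hyperplane in $\mathbb R^d$ that minimizes a sum of concave costs of distances to data points can be found by enumeration when $d$ is fixed. We ask how close to the optimum a polynomial algorithm can come when $d$ is part of the input. For a cost $f$, put $\varphi_f(d)=\sup_{t>0}d\,f(t)/f(dt)$. Under mild computability assumptions on $f$, and for rectilinear distances, we give an algorithm with ratio $O(\varphi_f(d))$ and show that the ratio $d^{-\varepsilon}\varphi_f(d)$ is impossible unless FPT = W[1]. Both results hold for separating two data sets and for approximating one. For bounded costs the threshold is $d^{1-o(1)}$ in every $\ell_r$ norm. The lower bound comes from our main theorem. Unless FPT = W[1], no polynomial algorithm can tell a subspace of $\mathbb R^N$ containing a nonzero vector with at most $N^{\varepsilon}$ nonzero entries from one with the null space property of order $N^{1-\varepsilon}$. Under the same hypothesis, the sparsest nonzero vector of a real subspace therefore cannot be approximated within $N^{1-\varepsilon}$. The proof uses the polynomial method for joints of lines.

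**Keywords** Linear approximation · Linear separation · Concave costs · Sparsest vector · Hardness of approximation

**Mathematics Subject Classification** 90B85 · 68Q17 · 68W25

## 1 Concave costs in high dimension

Let $\gamma$ be a norm in $\mathbb R^d$ with dual $\gamma^\circ$. For $u\ne0$, the distance from a point $x$ to the hyperplane $\{z:\langle u\,;z\rangle=\beta\}$ is $|\langle u\,;x\rangle-\beta|/\gamma^\circ(u)$. By a *cost* we mean a concave function $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ that is not identically zero. Such a function is nondecreasing and is positive away from $0$.

The *approximation problem* for a finite set $X$ is

$$\min_{u\ne0,\ \beta}\ \sum_{x\in X}f\left(\frac{|\langle u\,;x\rangle-\beta|}{\gamma^\circ(u)}\right).\tag{1}$$

It is the case $A=B=X$ of the *separation problem*

$$\min_{u\ne0,\ \beta}\ \sum_{a\in A}f\left(\frac{(\beta-\langle u\,;a\rangle)^+}{\gamma^\circ(u)}\right)+\sum_{b\in B}f\left(\frac{(\langle u\,;b\rangle-\beta)^+}{\gamma^\circ(u)}\right).\tag{2}$$

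Plastria and Carrizosa (2014) studied these models because concavity limits the influence of outliers. Their examples are the powers $t^p$ with $0<p\le1$, the step function equal to $1$ for $t>0$, and the bounded costs $\min\{t/C,1\}$ and $1-e^{-Ct}$. They proved that, if $A$ and $B$ are not linearly separable, some optimal hyperplane contains $d$ affinely independent data points. This yields a polynomial algorithm in fixed dimension, and for large $d$ they suggest local search. It leaves open what any efficient method can guarantee in that case.

Most is known about the step function. Minimizing the number of violated linear relations is hard to approximate within almost polynomial factors unless NP has quasi-polynomial algorithms, while Helly's theorem gives a ratio $O(d)$; see Arora et al. (1997) and Amaldi and Kann (1998). For other costs, Ge et al. (2011) proved that $\ell_p$ minimization with $p<1$ is NP-hard, and Clarkson et al. (2019) proved constant-factor hardness for truncated regression losses. Conditional lower bounds in fixed dimension are given by Munteanu et al. (2026).

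With the step function, (1) is a form of the problem of finding the sparsest nonzero vector in a subspace of $\mathbb R^N$. The best known ratio for that problem is $O(N/\log N)$ (Berman and Karpinski 2002). Lower bounds are difficult because the problem is homogeneous and has no sign constraints. Bhattiprolu et al. (2025) excluded constant ratios if NP $\not\subseteq$ BPP, and the ratio $N^{c/\log\log N}$ if NP has no randomized subexponential algorithms. Over finite fields see Dumer et al. (2003) and, for parameterized hardness, Bhattacharyya et al. (2021). Among the analytic versions of sparsity, Tillmann and Pfetsch (2014) showed that deciding the null space property is hard, and Bhattiprolu (2026) studies the inapproximability of $\ell_1$ to $\ell_2$ distortion.

Our answer is expressed through the *modulus*

$$\varphi_f(s)\stackrel{\rm def}{=}\sup_{t>0}\frac{s\,f(t)}{f(st)},\qquad s\ge1.\tag{3}$$

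It measures how much cheaper one large error can be than $s$ equal errors of the same total size, and it satisfies $1\le\varphi_f(s)\le s$. It equals $s^{1-p}$ for $f(t)=t^p$. It equals $s$ for every bounded cost and for $\log(1+t)$.

Data are rational and algorithms are deterministic. An algorithm has *ratio* $\rho$ if it returns a rational hyperplane whose value is at most $\rho$ times the optimum. Norms are *normalized*, meaning that $\|x\|_\infty\le\gamma(x)\le\|x\|_1$. This holds for all $\ell_r$ norms. We use two conditions on $f$:

- **(C1)** For an integer $j$, a rational number between $f(2^j)$ and $2f(2^j)$ can be computed in time polynomial in $|j|$.
- **(C2)** A rational $\tau_d>0$ with $d\,f(\tau_d)/f(d\tau_d)\ge\varphi_f(d)/2$ can be computed in time polynomial in $d$.

The four examples above, with rational parameters, satisfy both conditions with a constant $\tau_d$. For $\log(1+t)$ one may take $\tau_d=d$.

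Our lower bounds assume FPT $\ne$ W[1]. This says that a $k$-clique in a graph with $\nu$ vertices cannot be detected in time $g(k)\nu^{O(1)}$ for any computable $g$ (Downey and Fellows 1995). It follows from the exponential time hypothesis and implies P $\ne$ NP.

Under this assumption, Sect. 2 proves the gap $N^\varepsilon$ versus $N^{1-\varepsilon}$ for sparse vectors, in a form that also excludes approximately sparse vectors. To our knowledge this optimal exponent was not known over the reals. Section 3 deduces that, under (C2), neither (1) nor (2) admits the ratio $d^{-\varepsilon}\varphi_f(d)$. Section 4 gives, under (C1), an algorithm with ratio $O(\varphi_f(d))$ for the $\ell_1$ norm and $O(d)$ for every normalized norm.

## 2 The spreading property

The construction has two levels. We first encode a graph by a small linear system, all of whose solutions are somewhat spread out if the graph has no $k$-clique. We then place unknowns on lines of a finite affine space and impose the small system at every point. A clique gives a solution supported on a flat of low dimension. Without a clique, every point that is used lies on lines in many independent directions, and this forces a very large support.

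Imposing a local code on an incidence structure goes back to Tanner (1981). Guruswami et al. (2010) used that idea to construct well-spread real subspaces.

In this section the unknowns take values in a field $\mathbb K$. Either $\mathbb K=\mathbb R$ with its usual absolute value, or $\mathbb K$ is arbitrary and $|x|=1$ for all $x\ne0$. We write $\|\cdot\|$ for the sum of the absolute values of the entries.

Let $\Gamma$ be a simple graph with $\nu$ vertices and at least one edge. Let $k\ge3$ and $h=k^2$, and let $q$ be a prime with $q^h\ge\nu$. Identify the vertices with the graphs of distinct polynomials of degree less than $h$ over $\mathbb F_q$. Each vertex is then a *curve* of $q$ points in the plane $\mathbb F_q^2$, and two curves have fewer than $h$ common points. Such encodings are standard in parameterized inapproximability; see Karthik et al. (2019).

A *label* is a tuple $e=(i,j,v,v')$, where $1\le i<j\le k$ and $v,v'$ are adjacent vertices. Its *type* is $(i,j)$, so there are $\kappa=k(k-1)/2$ types. Let $Y_e$ be the space of $\mathbb K$-valued functions of $\omega=(\omega_1,\dots,\omega_k)\in(\mathbb F_q^2)^k$ of the form

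$$y_e(\omega)=\mathbf 1[\omega_i\in v]\ \mathbf 1[\omega_j\in v']\ x\big((\omega_l)_{l\ne i,j}\big).\tag{4}$$

The $q^{2k-4}$ values of the arbitrary function $x$ are the *coordinates* of $y_e$, and $\|y_e\|=q^2\|x\|$. A family $(y_e)$, with one $y_e\in Y_e$ for each label, is *balanced* if the sum of the $y_e$ over the labels of a given type is the same function for all types.

**Lemma 1** *Suppose that $\Gamma$ has no $k$-clique. Let $\mathcal H$ be a set of at most $G$ labels, and suppose $q\ge2Ghk^3$. Then every balanced family satisfies*

$$\sum_{e\in\mathcal H}\|y_e\|\le k^3\sum_{e\notin\mathcal H}\|y_e\|.$$

*Proof* Denote the two sums by $W_{\rm in}$ and $W_{\rm out}$. Let $y$ be the sum common to all types, and put $\zeta=2Gh/q\le k^{-3}$.

Let $\mathcal V$ be the set of at most $2G$ curves occurring in $\mathcal H$. Call a point of the plane *shared* if it lies on two curves of $\mathcal V$. At most a fraction $\zeta$ of the points of each curve of $\mathcal V$ are shared. By (4), if $e\in\mathcal H$ and the type of $e$ contains $i$, then the arguments $\omega$ with $\omega_i$ shared contribute at most $\zeta\|y_e\|$ to $\|y_e\|$. Expanding $y$ along a type that contains $i$ gives

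$$\sum_{\omega:\ \omega_i\text{ shared}}|y(\omega)|\le\zeta W_{\rm in}+W_{\rm out},\qquad i=1,\dots,k.\tag{5}$$

Now take $\omega$ with no shared component. Each $\omega_i$ lies on at most one curve of $\mathcal V$. If every type had a label $e\in\mathcal H$ with $y_e(\omega)\ne0$, these $k$ curves would exist and be pairwise adjacent. So some type has no such label, and $|y(\omega)|\le\sum_{e\notin\mathcal H}|y_e(\omega)|$. Together with (5) this gives

$$\|y\|\le k\zeta W_{\rm in}+(k+1)W_{\rm out}.\tag{6}$$

Finally, fix a type $(i,j)$. If neither $\omega_i$ nor $\omega_j$ is shared, at most one $e\in\mathcal H$ of this type has $y_e(\omega)\ne0$. For that label, $|y_e(\omega)|$ is at most $|y(\omega)|$ plus the sum of $|y_{e'}(\omega)|$ over the labels $e'\notin\mathcal H$ of the same type. Summing over these $\omega$ and over all types,

$$(1-2\zeta)W_{\rm in}\le\kappa\|y\|+W_{\rm out}.$$

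Insert (6). Both $2+\kappa k$ and $\kappa(k+1)+1$ are at most $k^3/2$, so $(1-\zeta k^3/2)W_{\rm in}\le k^3W_{\rm out}/2$. The result follows from $\zeta k^3\le1$. □

Each label will receive a direction, in such a way that any large set of labels has many independent directions. The construction is that of Dvir and Lovett (2012). We include a proof of the version needed here.

**Lemma 2** *Let $1\le r<L<q$. In time $q^{O(L)}$ one can find a set $D$ of at least $q^{L-r}-1$ nonzero vectors of $\mathbb F_q^L$ that has at most $L^r$ elements in any $r$-dimensional linear subspace.*

*Proof* Define $\psi:\mathbb F_q^L\to\mathbb F_q^r$ by $\psi_i(z)=\sum_{j=1}^Lj^{\,i-1}z_j^{L+1-j}$. Let $D$ be a largest fibre of $\psi$, with the origin removed.

Let $U$ be a subspace of dimension $r$, with a basis in reduced row echelon form. A point of $U$ is determined by its $r$ pivot coordinates. Each other coordinate $z_j$ is a linear combination of pivot coordinates of index less than $j$.

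Give a pivot variable $z_l$ the weight $1/(L+1-l)$, and extend weights additively to monomials. For a non-pivot index $j$, the power $z_j^{L+1-j}$ then expands on $U$ into monomials of weight less than $1$.

Any $r$ columns of the Vandermonde matrix $(j^{\,i-1})$ are independent, so the equations of the fibre can be solved for the pivot terms. Thus, on $D\cap U$, each pivot power $z_l^{L+1-l}$, which has weight $1$, equals a combination of monomials of smaller weight. Repeated substitution reduces every polynomial in the pivot variables to one in which $z_l$ has degree less than $L+1-l$. The process ends because only finitely many weights lie below a given one. Hence at most $L^r$ monomials span all functions on $D\cap U$. □

From now on $G=L^r$, and distinct labels $e$ have distinct directions $g_e\in D$. By a *line* we mean a label $e$ together with an affine line of $\mathbb F_q^L$ of direction $g_e$. Every point lies on exactly one line with each label. For a set $\mathcal L$ of lines, let $m_{\mathcal L}(P)$ be the number of them through $P$, and put

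$$\operatorname{exc}(\mathcal L)=\sum_{P\in\mathbb F_q^L}\big(m_{\mathcal L}(P)-G\big)^+.$$

The next proof adapts the argument of Kaplan et al. (2010) and Quilodrán (2010) for the joints theorem of Guth and Katz (2010).

**Lemma 3** *Let $1\le\mu\le q$ be an integer. If $q|\mathcal L|<\mu^r/r!$, then $\operatorname{exc}(\mathcal L)\le\mu|\mathcal L|$.*

*Proof* We use induction on $|\mathcal L|$, the empty set being trivial. Let $J=\{P:m_{\mathcal L}(P)>G\}$. Deleting a line lowers $\operatorname{exc}$ by the number of its points in $J$. It therefore suffices to find a line of $\mathcal L$ with fewer than $\mu$ points in $J$. Suppose there is none, so that in particular $J\ne\emptyset$.

By Lemma 2, each $P\in J$ lies on $r$ lines of $\mathcal L$ with independent directions. Over the algebraic closure of $\mathbb F_q$, choose a linear map $\pi$ to $r$-dimensional space that keeps each of these finitely many $r$-tuples independent. This is possible because the entries of $\pi$ need only avoid the zeros of finitely many nonzero polynomials.

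The polynomials of degree less than $\mu$ in $r$ variables form a space of dimension

$$\binom{\mu-1+r}{r}\ge\frac{\mu^r}{r!}>q|\mathcal L|\ge|J|.$$

So some nonzero polynomial $Q$ of degree less than $\mu$ vanishes on $\pi(J)$. Choose one of least degree.

The restriction of $Q\circ\pi$ to a line of $\mathcal L$ has at least $\mu$ roots, so it is the zero polynomial. For $P\in J$, the gradient of $Q$ at $\pi(P)$ thus annihilates $r$ independent vectors, and is zero. All partial derivatives of $Q$ therefore vanish on $\pi(J)$, and by minimality they are zero polynomials. The degree of $Q$ is less than the characteristic $q$, so $Q$ is a nonzero constant. This contradicts $J\ne\emptyset$. □

Now attach an unknown $y_\Lambda\in Y_e$ to every line $\Lambda$ with label $e$, and require that

$$(y_\Lambda)_{\Lambda\ni P}\ \text{ is balanced for every }P\in\mathbb F_q^L.\tag{7}$$

To pass from counting lines to weighing them we sort the lines into groups, as in the analysis of expander matrices by Berinde et al. (2008).

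**Lemma 4** *Suppose that $\Gamma$ has no $k$-clique and that $q\ge2Ghk^3$. Let $t\ge1$ and $1\le\mu\le q$ be integers with $Gq^2t<\mu^r/r!$. Then every solution of (7) and every set $\mathcal S$ of at most $t$ lines satisfy*

$$\sum_{\Lambda\in\mathcal S}\|y_\Lambda\|\le\frac{6k^3\mu}{q}\sum_\Lambda\|y_\Lambda\|.$$

*Proof* Call $\|y_\Lambda\|$ the weight of $\Lambda$, and also of each incidence $(P,\Lambda)$ with $P\in\Lambda$. Let $W$ be the total weight of all lines, and order the lines by nonincreasing weight. An incidence $(P,\Lambda)$ is *late* if at least $G$ lines preceding $\Lambda$ pass through $P$.

Apply Lemma 1 at $P$, taking for $\mathcal H$ the labels of the incidences that are not late. It shows that the total weight of the incidences at $P$ is at most $2k^3$ times the weight of the late ones. Let $Z$ be the set of points covered by $\mathcal S$, so that $|Z|\le qt$. Summing over $Z$ gives

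$$q\sum_{\Lambda\in\mathcal S}\|y_\Lambda\|\le2k^3W_{\rm late},\tag{8}$$

where $W_{\rm late}$ is the weight of the late incidences at points of $Z$.

Cut the ordered list of lines into consecutive groups of $m=Gqt$ lines, the last group possibly being smaller. Lemma 3 applies to every set of at most $m$ lines.

For $j\le m$, the number of late incidences on the first $j$ lines equals the value of $\operatorname{exc}$ on those lines, so it is at most $\mu j$. The weights are nonincreasing, so summation by parts bounds the contribution of the first group to $W_{\rm late}$ by $\mu W$.

A later group $\mathcal L$ has at most

$$G|Z|+\operatorname{exc}(\mathcal L)\le m+\mu m\le2\mu m$$

incidences with $Z$. Each has weight at most $1/m$ times the total weight of the preceding group. The later groups together thus contribute at most $2\mu W$. Hence $W_{\rm late}\le3\mu W$, and (8) gives the result. □

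We write $x_S$ for the restriction of a vector $x$ to a set $S$ of coordinates.

**Theorem 5** *Let $0<\varepsilon<1/2$, and let $\mathbb K$ be as above. Unless FPT = W[1], no polynomial algorithm, given a matrix $M$ with $N$ columns and entries in $\{0,1,-1\}$, can distinguish between the following two cases.*

(i) *The kernel of $M$ over $\mathbb K$ contains a nonzero 0–1 vector with at most $N^\varepsilon$ ones.*

(ii) *Every $x$ in this kernel satisfies $\|x_S\|\le\varepsilon\|x\|$ for all sets $S$ with $|S|\le N^{1-\varepsilon}$.*

*Proof* Decreasing $\varepsilon$ makes both cases more restrictive, so we may assume $\varepsilon=1/c$ for an integer $c$. Given $\Gamma$ and $k$, put

$$h=k^2,\quad r=7ch,\quad L=r+3h,\quad G=L^r,\quad q_0=G\,r!\,(12ck^3)^r.$$

Let $q$ be the least prime with $q>q_0$ and $q^h\ge\nu$. Then $q>L$ and $q\ge2Ghk^3$. There are at most $k^2\nu^2\le q^{2h+1}\le q^{3h}-1$ labels, so Lemma 2 provides enough directions.

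Write (7) as a system $Mx=0$ in the coordinates of the $y_\Lambda$. For each point $P$, each $\omega$ and each type other than $(1,2)$, one equation compares the sum for that type with the sum for type $(1,2)$. The coefficients are $0$ or $\pm1$. Each label has $q^{L-1}$ lines and each line has $q^{2k-4}$ coordinates, so

$$q^r\le N\le q^{r+6h}.\tag{9}$$

By Bertrand's postulate, $q\le4q_0\nu^{1/h}$. Since $L=(7c+3)h$, the matrix is built in time $q^{O(L)}\le g(k)\nu^{O(c)}$ for a computable function $g$. It remains to show that a $k$-clique gives (i) and that its absence gives (ii).

Let $v_1,\dots,v_k$ be a clique, and let $U$ be the span of the directions of the $\kappa$ labels $(i,j,v_i,v_j)$. On every line that has one of these labels and is contained in $U$, put

$$y_\Lambda(\omega)=\prod_{l=1}^k\mathbf 1[\omega_l\in v_l].$$

Put $y_\Lambda=0$ on all other lines. At a point of $U$ the sum for each type is this product, and at any other point it is zero. So (7) holds. The coordinates form a nonzero 0–1 vector whose number of ones is at most

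$$\kappa\,q^{\kappa-1}q^{k-2}\le q^h\le N^\varepsilon.$$

Suppose now that there is no $k$-clique. Take $t=q^{r-3}$ and $\mu=\lceil q/(12ck^3)\rceil$. Then $\mu\le q/(6ck^3)$, and $q>q_0$ gives

$$Gq^2t=Gq^{r-1}<\frac{q^r}{r!\,(12ck^3)^r}\le\frac{\mu^r}{r!}.$$

A set $S$ of at most $t$ coordinates involves at most $t$ lines, so Lemma 4 gives $\|x_S\|\le\varepsilon\|x\|$. Finally $\varepsilon r=7h$, and (9) yields $N^{1-\varepsilon}\le q^{r-h}\le t$. □

A real matrix has the *null space property* of order $s$ if $\|x_S\|_1<\|x\|_1/2$ for every nonzero $x$ in its kernel and every $S$ with $|S|\le s$. This is the condition under which $\ell_1$ minimization recovers all vectors with at most $s$ nonzero entries.

**Corollary 6** *Let $\varepsilon>0$. Unless FPT = W[1], none of the following quantities can be approximated within a factor $N^{1-\varepsilon}$ in polynomial time, where $N$ is the number of columns of the given matrix:*

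(a) *the least number of nonzero entries of a nonzero kernel vector, over $\mathbb R$ or over any fixed finite field;*

(b) *the least number of nonzero entries of a real solution of a consistent linear system;*

(c) *the largest order for which the null space property holds.*

*Proof* We may assume $\varepsilon<1$, and apply Theorem 5 with $\eta=\varepsilon/3$. In case (ii) every nonzero kernel vector has more than $N^{1-\eta}$ nonzero entries, and the null space property holds with order $\lfloor N^{1-\eta}\rfloor$. In case (i) both quantities (a) and (c) are at most $N^\eta$. For (b), add the equation $\sum_ix_i=1$; if the resulting system is inconsistent, case (i) is excluded. □

## 3 Application to approximation

We now turn kernel vectors into vectors of residuals. In case (i) some hyperplane misses only a few data points. In case (ii) every hyperplane divides its error among many points, and the modulus (3) measures the resulting difference in cost.

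**Theorem 7** *Let $f$ be a cost satisfying (C2), fix a normalized norm in each dimension, and let $\varepsilon>0$. Unless FPT = W[1], no polynomial algorithm for (1) has ratio at most $d^{-\varepsilon}\varphi_f(d)$ for all large $d$. The same holds for (2).*

*Proof* Assume $\varepsilon<1$, and take an instance $M$ of Theorem 5 over $\mathbb R$ with parameter $\eta=\varepsilon/3$. We may suppose that $N$ is large, since for bounded $N$ case (i) can be tested by enumeration. Put $d=N$, $t=\lfloor N^{1-\eta}\rfloor$ and $\tau=\tau_d$.

Let the kernel of $M$ have dimension $d_0$, and find $d_0$ free coordinates by Gaussian elimination. For $u\in\mathbb R^d$, define a vector $x(u)$ in blocks. The first block is the kernel vector whose free coordinates are $u_1,\dots,u_{d_0}$. For each $j>d_0$ there is a further block of $N$ copies of $u_j$. Then

$$\gamma^\circ(u)\le\|u\|_1\le\|x(u)\|_1.\tag{10}$$

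Write $x_i(u)=\langle u\,;\rho_i\rangle$ with rational vectors $\rho_i$, and set

$$X=\{\pm\alpha_i\,d\tau\,\rho_i:\ \rho_i\ne0\}.$$

The rational numbers $\alpha_i\in[1,2]$ are chosen successively so that all these points are distinct. The set $X$ is built in polynomial time.

Call $u\ne0$ *flat* if the $t$ largest absolute entries of $x(u)$ add up to at most $\|x(u)\|_1/2$. In case (ii) every $u\neq0$ is flat, because the corresponding inequality holds in each block.

Let $u$ be flat and let $\beta$ be arbitrary. By (10), one of the two points belonging to $\rho_i$ is at distance at least

$$z_i=d\tau\,\frac{|x_i(u)|}{\|x(u)\|_1}$$

from the hyperplane $(u,\beta)$. After removing the $t$ largest $z_i$, the remaining ones are at most $d\tau/t$ each and add up to at least $d\tau/2$. By concavity, the value of the hyperplane is at least

$$\frac{d\tau}{2}\cdot\frac{f(d\tau/t)}{d\tau/t}\ \ge\ \frac t2\,f(\tau).\tag{11}$$

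In case (i), let $u^*$ consist of the free coordinates of the sparse vector, followed by zeros. It is a nonzero 0–1 vector, so $\gamma^\circ(u^*)\ge1$. The hyperplane $(u^*,0)$ misses at most $2N^\eta$ points of $X$, each by a distance of at most $2d\tau$. The optimal value is therefore at most

$$4N^\eta f(d\tau).\tag{12}$$

By (C2), the quotient of (11) and (12) is at least

$$\frac{t\,\varphi_f(d)}{16\,d\,N^\eta}\ \ge\ \frac{d^{-2\eta}\varphi_f(d)}{32}\ >\ d^{-\varepsilon}\varphi_f(d)$$

for large $d$. In case (i), an algorithm with the stated ratio must thus return a vector $u$ that is not flat. Flatness can be tested in polynomial time, so the algorithm would distinguish (i) from (ii). Taking $A=B=X$ gives the statement for (2). □

## 4 A matching algorithm

It suffices to treat (2). Assume (C1), and let $1\le R\le d$ be such that

$$\|u\|_\infty\le\gamma^\circ(u)\le R\|u\|_\infty\qquad\text{for all }u.\tag{13}$$

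One may take $R=1$ for the $\ell_1$ norm, $R=\sqrt d$ for the Euclidean norm, and $R=d$ for any normalized norm. Put $s=d/R$ and $\Phi=R\,\varphi_f(s)$, so that $1\le\Phi\le d$. Concavity, monotonicity and (3) give

$$f(\theta t)\ge\frac{\min\{\theta,s\}}{\varphi_f(s)}\,f(t)\qquad(\theta\ge0,\ t>0).\tag{14}$$

Number the points of $A$ and $B$ from $1$ to $n$, and write $z=(u,\beta)$. Let $\ell_i(z)$ be $\beta-\langle u\,;a\rangle$ for a point $a\in A$ and $\langle u\,;b\rangle-\beta$ for a point $b\in B$. A separating hyperplane, if there is one, is found by $2d$ linear programs. So assume that there is none.

By Theorem 3 of Plastria and Carrizosa (2014), recalled in Sect. 1, some optimal hyperplane $z^*=(u^*,\beta^*)$ contains $d$ affinely independent data points. Scale it so that $\gamma^\circ(u^*)=1$, and put $t_i^*=\ell_i(z^*)^+$. The optimal value is $F^*=\sum_if(t_i^*)>0$. By Cramer's rule and (13), one can compute an integer $K$, polynomially bounded in the input size, such that every nonzero $t_i^*$ lies in $[2^{-K},2^K]$.

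Let $\tau_{\min}$ be the largest power of two not above $2^{-K}/d$, and $\tau_{\max}$ the smallest not below $2d\,2^K$. Let $T$ be the set of powers of two from $\tau_{\min}$ to $\tau_{\max}$. For $\tau\in T$, compute $\tilde f(\tau)\in[f(\tau),2f(\tau)]$.

The algorithm distributes a budget among the points. It either converts the distribution into a hyperplane or finds a cutting plane, following the round-or-cut principle of Carr et al. (2000).

Fix a coordinate $j$ and a sign $\sigma$. Given budgets $g_1,\dots,g_n>0$, let $t_i$ be the largest $\tau\in T$ with $\tilde f(\tau)\le g_i$, or $0$ if there is none. Consider the linear system

$$\sigma u_j\ge1,\qquad\ell_i(z)\le t_i\quad(i=1,\dots,n).\tag{15}$$

Any solution has $\gamma^\circ(u)\ge1$, so its value in (2) is at most $\sum_ig_i$.

**Lemma 8** *If (15) is infeasible, one can compute in polynomial time a nonzero vector $c\ge0$ with $\sum_ic_ig_i<3$ such that*

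$$\sigma u_j^*\ge\frac1R\quad\Longrightarrow\quad\sum_ic_if(t_i^*)\ge\frac1{8\Phi}.$$

*Proof* The program $\max\{\sigma u_j:\ell_i(z)\le t_i\text{ for all }i\}$ is feasible at $z=0$ and has value less than $1$. A basic optimal dual solution is a vector $\lambda\ge0$ with at most $d+1$ nonzero entries such that

$$\sum_i\lambda_i\ell_i(z)=\sigma u_j\ \text{ for all }z,\qquad\sum_i\lambda_it_i<1.$$

Let $I$ be its support, which is nonempty. Put $c_i=(\lambda_it_i+1/d)/g_i$ for $i\in I$, and $c_i=0$ otherwise. Then $\sum_ic_ig_i<1+(d+1)/d\le3$.

Assume $\sigma u_j^*\ge1/R$, so that $\sum_{i\in I}\lambda_it_i^*\ge1/R$. Let $I'=\{i\in I:0<t_i<\tau_{\max}\}$. The choice of $t_i$ gives $g_i<2f(\tau_{\min})$ if $t_i=0$, and $g_i<\tilde f(2t_i)\le4f(t_i)$ if $i\in I'$.

Suppose first that some $i\in I$ has $t_i=0<t_i^*$, in which case $t_i^*\ge s\tau_{\min}$, or that some $i\in I'$ has $t_i^*\ge st_i$. Then (14) gives $f(t_i^*)\ge sg_i/(4\varphi_f(s))$, and this single index contributes $c_if(t_i^*)\ge1/(4\Phi)$.

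Otherwise, the indices with $t_i=0$ contribute nothing to $\sum_{i\in I}\lambda_it_i^*$. Those with $t_i=\tau_{\max}$ contribute at most $1/(2d)\le1/(2R)$. Hence $\sum_{i\in I'}\lambda_it_i^*\ge1/(2R)$. Applying (14) with $\theta=t_i^*/t_i<s$,

$$\sum_ic_if(t_i^*)\ \ge\ \sum_{i\in I'}\frac{\lambda_it_i}{4f(t_i)}\cdot\frac{t_i^*\,f(t_i)}{t_i\,\varphi_f(s)}\ \ge\ \frac1{8\Phi}.\qquad\square$$

**Theorem 9** *If $f$ satisfies (C1) and the norm satisfies (13), then (1) and (2) have a polynomial algorithm with ratio $96\,R\,\varphi_f(d/R)$.*

*Proof* Let $Z$ range over the powers of two between $\tilde f(\tau_{\min})$ and $96dn\tilde f(\tau_{\max})$. For each $Z$, $j$ and $\sigma$, run the central-cut ellipsoid method in $\mathbb R^n$ (Grötschel et al. 1988), starting from the ball of radius $Z$ about the origin. At a centre $g$, proceed as follows.

- If some $g_i\le0$, keep the halfspace $\{g':g'_i\ge g_i\}$.
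- Otherwise, if $\sum_ig_i>Z$, keep $\{g':\sum_ig'_i\le\sum_ig_i\}$.
- Otherwise solve (15). Stop if it is feasible. If it is not, keep $\{g':\langle c\,;g'\rangle\ge\langle c\,;g\rangle\}$, with $c$ from Lemma 8.

Abandon a run when the volume falls below $(Z/2n)^n$. There are polynomially many runs, each taking polynomial time. Return a hyperplane found for the smallest successful $Z$. Its value is at most that $Z$.

By (13), some choice of $j$ and $\sigma$ has $\sigma u_j^*\ge1/R$. Since $f(\tau_{\min})\le F^*\le nf(\tau_{\max})$, one of the values tried satisfies $48\Phi F^*\le Z<96\Phi F^*$. For this run, consider the cube

$$\Big\{g':\ 24\Phi f(t_i^*)\le g'_i\le24\Phi f(t_i^*)+\frac Z{2n}\ \text{ for all }i\Big\}.$$

Its points are nonnegative and have coordinate sum at most $Z$. By Lemma 8 they satisfy $\langle c\,;g'\rangle\ge3>\langle c\,;g\rangle$ at every cut of the third kind. The cube therefore lies in every ellipsoid, and the run cannot be abandoned. The returned value is less than $96\Phi F^*$. □

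Theorems 7 and 9 combine to give the following.

**Corollary 10** *Assume FPT $\ne$ W[1], let $f$ satisfy (C1) and (C2), and let $\varepsilon>0$. For each of the problems (1) and (2), in polynomial time:*

(a) *with the $\ell_1$ norm, the ratio $96\varphi_f(d)$ is attainable and $d^{-\varepsilon}\varphi_f(d)$ is not; in particular, for $f(t)=t^p$ with rational $0<p<1$, the optimal exponent of $d$ is $1-p$;*

(b) *with any normalized norm, if $f$ is bounded or $f(t)=\log(1+t)$, the ratio $96d$ is attainable and $d^{1-\varepsilon}$ is not.*

Part (b) covers the step, truncated and exponential costs of Sect. 1. For powers $t^p$ with the Euclidean norm, our bounds $d^{1-p-\varepsilon}$ and $O(d^{1-p/2})$ do not meet. We also leave open whether Theorem 5 holds over the reals under the weaker assumption P $\ne$ NP.
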